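\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Sx}{\Sg_{\m x}}
\newcommand{\Sxz}{\Sg_{\m x|\m z}}
\newcommand{\Sxyz}{\Sg_{\m x|\m{yz}}}
\newcommand{\Dl}{\mathbf{\Delta}}
\newcommand{\Lm}{\mathbf{\Lambda}}
\newcommand{\Xh}{\hat{\m X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Wyner-Ziv Rate Loss for High-Dimensional Gaussian Sources under Small Sample Covariance Distortions}
\author{Claude}
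\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the usual covariance distortion constraint, the encoder of a Gaussian source loses nothing by not seeing the decoder's Gaussian side information. We show that this fails when the constraint is placed on the sample covariance of the errors and the dimension $n$ is proportional to the block length $N$. Let $n/N\to\gamma\in(0,1]$, and let the target $\m D$ be at most $\theta_\gamma=(\sqrt{1+2\gamma}-\sqrt\gamma)^2\ge1/2$ times the conditional covariance of the source. We prove that the Wyner-Ziv loss per component vanishes if and only if $\kappa=\frac1n\tr[\m D(\Sxz^{-1}-\Sx^{-1})]$ tends to zero. When the three matrices are proportional, the loss is $\kappa/(2+2\gamma)+O(\kappa^{5/4})$. In the same range we compute the rate with side information at both ends, and we show that $\theta_\gamma$ cannot be increased in that formula. As an application, we determine the entropy numbers of the Frobenius ball of large square matrices in the spectral norm, including the constant, at every fixed rate of at least $2.1$ bits per entry.
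\end{abstract}

\section{Introduction}\label{intro}

A node in a sensor network usually transmits to a receiver that already holds related measurements. The node does not know these measurements, and one may ask how much rate this ignorance costs. The question goes back to Wyner and Ziv \cite{WZ}. For jointly Gaussian scalars and squared error the cost is zero \cite{Wyner}. Tian and Chen \cite{Tian} treated remote vector sources under trace and mutual information constraints. Zahedi, \O stergaard, Jensen, Naylor and Bech \cite{Zahedi} obtained a closed form under a covariance matrix constraint, from which both cases follow. Their converse gives the side information to the encoder, so it is tight only because there is no loss.

These results fix the dimension and let the block length grow. With many channels and a limited delay, the two may instead be comparable. We show that if the covariance constraint must then hold in the block that is actually reconstructed, a loss appears, and we find its leading term at high resolution.

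\subsection{Notation}

Boldface letters stand for vectors and matrices. The covariance of $\m x$ is $\Sx$, and its conditional covariance given $\m z$ is $\Sxz$. We write $\m A\preceq\m B$ for the semidefinite order, $|\m A|$ for the determinant, and $\ip{\m A}{\m B}=\tr(\m A\m B^T)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\F{\cdot}$ and $\|\cdot\|_*$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural.

Throughout, $N\to\infty$, $n\le N$ and $n/N\to\gamma\in(0,1]$. All matrices may depend on $N$. The abbreviation w.h.p.\ means with probability tending to one, and $o(\cdot)$ estimates of random quantities hold in probability. The positive constants $c,C$ depend only on $\gamma$ and may change from line to line.

\subsection{Distortion Constraints}

Arrange $N$ source vectors as the columns of $\m X\in\mathbb R^{n\times N}$, and let $\Xh$ be the reconstruction. The \emph{sample covariance constraint} is
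\begin{equation}\label{con}
\frac1N(\m X-\Xh)(\m X-\Xh)^T\preceq\m D .
\end{equation}
The usual constraint bounds only the expectation of the left side. For a directly observed source and $\m D\preceq\Sxz$, the rate under the usual constraint is \cite{Zahedi}
\begin{equation}\label{R0}
R_0(\m D)=\frac12\log\frac{|\Sxz|}{|\m D|},
\end{equation}
whether or not the encoder sees the side information.

\subsection{Motivation}

Covariance constraints have been studied for multiple descriptions \cite{Wang}, helper problems \cite{Rahman} and several decoders \cite{Unal}. One attraction is that they control the error after any fixed linear filter, such as the fusion filter of \cite{Zahedi}. In practice the filter is often computed from the block itself. Constraint (\ref{con}) says exactly that for every filter $\m h$, however it is chosen, the filtered error has mean square at most $\m h^T\m D\m h$ over the block. For $\m D=t\m I$ it is a bound on the spectral norm of the error.

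When $\gamma>0$, Gaussian errors with covariance $\m D$ overshoot (\ref{con}) by the factor $(1+\sqrt\gamma)^2$. Shrinking them adds $\log(1+\sqrt\gamma)$ nats per component. It is better to make the error uniform on the set allowed by (\ref{con}). Cram\'er's theorem says that a Gaussian matrix has no independent summand of this kind. However, Bercovici and Voiculescu \cite{BV} showed that Cram\'er's theorem fails for free convolution, which describes sums of large matrices. We use an explicit instance of their phenomenon.

The uniform error in turn causes the Wyner-Ziv loss. Many of its singular values lie very close to the allowed maximum, so even a small correction by the decoder pushes it out of the allowed set. Zamir \cite{Zamir} bounded the loss from above for general difference distortion measures, and showed that it vanishes at high resolution for smooth sources. Our main task is a lower bound that holds for every block code.

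Other related work concerns matrix compression. Ordentlich and Polyanskiy \cite{OP} found the rate-distortion function for matrix products under mean-squared error. The volumes of Schatten balls are known asymptotically \cite{SR,KPT}, and Hinrichs, Prochno and Vyb\'iral \cite{HPV} found their entropy numbers up to constant factors.

\subsection{Overview of the Paper}

Section \ref{main} treats targets $\m D\preceq\theta_\gamma\Sxz$. Theorem \ref{th1} gives the rate with side information at both ends, which is the baseline. Theorem \ref{th2} is the main result and bounds the Wyner-Ziv loss from both sides. Section \ref{apps} considers proportional covariances and remote sources. It then drops the Gaussian model and, in a smaller range of distortions, finds the rate needed to serve every block of bounded energy. Section \ref{concl} lists what remains open. The lemmas are proved in the appendices.

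\section{Wyner-Ziv Problem with Sample Covariance Distortions}\label{main}

Let $\m x\in\mathbb R^n$ and $\m z$ be zero-mean and jointly Gaussian, with $\Sxz\succ\m0$. The columns of $(\m X,\m Z)$ are $N$ independent copies of $(\m x,\m z)$. Let $\m D\succ\m0$, and fix $\varepsilon\in(0,1)$.

\begin{definition}
A Wyner-Ziv code consists of a message $m=\phi(\m X)\in\{1,\dots,M\}$ and a reconstruction $\Xh=\psi(m,\m Z)$. In a conditional code the message is $m=\phi(\m X,\m Z)$. A code \emph{succeeds} on a block if (\ref{con}) holds.
\end{definition}

\begin{definition}
$R_{WZ}(\m D)$ and $R_C(\m D)$ are the least values of $\frac1N\log M$ over Wyner-Ziv codes and conditional codes, respectively, that succeed with probability at least $1-\varepsilon$.
\end{definition}

The strength of the side information on the scale of the target is measured by
\begin{equation*}
\m J=\m D^{1/2}(\Sxz^{-1}-\Sx^{-1})\m D^{1/2},\qquad \kappa=\frac1n\tr\m J,\qquad \tau=\|\m J\|.
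\end{equation*}
We also need two constants:
\begin{equation*}
\beta_\gamma=\frac{(1+\gamma)^2\log(1+\gamma)-\gamma^2\log\gamma}{4\gamma}-\frac14,\qquad
\theta_\gamma=\left(\sqrt{1+2\gamma}-\sqrt\gamma\right)^2 .
\end{equation*}
Here $\frac12\le\theta_\gamma<1$. If $\m D\preceq\theta_\gamma\Sxz$, then $0\le\kappa\le\tau\le1$.

In the proofs we replace $\m x$ by $\m D^{-1/2}\m x$, so that $\m D=\m I$. Success then means that the error $\m E=\m X-\Xh$ belongs to
\begin{equation*}
\cB=\{\m E\in\mathbb R^{n\times N}:\|\m E\|\le\sqrt N\}.
\end{equation*}
We may also assume that
\begin{equation}\label{model}
\m Z=\m H\m X+\m G,\qquad \m H=\m J^{1/2},
\end{equation}
with $\m G$ standard Gaussian and independent of $\m X$. Indeed, the sufficient statistic $\Sxz^{-1}\E[\m x|\m z]$ has conditional law $\mathcal N(\m J\m x,\m J)$ in both models. Each model can therefore be simulated from the other with independent randomness, and this randomness can be fixed without lowering the success probability.

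\subsection{The Uniform Error Matrix}

Let $\m U$ be uniform on $\cB$. We recall some standard facts. The $n\times N$ corner $\m O$ of a Haar matrix in $SO(d)$, $d\ge n+N$, has density proportional to $|\m I-\m O\m O^T|^{(d-n-N-1)/2}$ on $\|\m O\|<1$ \cite{Eaton}. Hence $\m U/\sqrt N$ is such a corner with $d=N+n+1$. Equivalently,
\begin{equation}\label{rep}
\m U=\sqrt N\,\m W_0^{-1/2}\m G_1,\qquad \m W_0=\m G_1\m G_1^T+\m G_2\m G_2^T,
\end{equation}
where $\m G_1$ and $\m G_2$ are independent standard Gaussian matrices of sizes $n\times N$ and $n\times(n+1)$. The matrices $\m U$ and $\m W_0$ are independent. The entries of $\m U$ are uncorrelated, with variance $N/(N+n+1)\to1/(1+\gamma)$. The matrix beta integral and Stirling's formula give
\begin{equation}\label{vol}
\vol\cB=(\pi N)^{nN/2}\prod_{j=1}^n\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac{N+j+1}2)}
=(2\pi e)^{nN/2}e^{-(\beta_\gamma+o(1))nN}.
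\end{equation}

A function $f$ on $SO(d)$ that is $1$-Lipschitz in the Frobenius norm satisfies $\log\E e^{\lambda(f-\E f)}\le C\lambda^2/d$ \cite[Ch.~5]{Meckes}. For $1$-Lipschitz $f$ on $\cB$ this yields
\begin{equation}\label{conc}
\log\E e^{\lambda(f(\m U)-\E f(\m U))}\le C\lambda^2,\qquad
\PP\big(f(\m U)-\E f(\m U)>u\big)\le e^{-cu^2}\quad(u>0).
\end{equation}
The vector of ordered singular values is a $1$-Lipschitz function of a matrix. The extreme singular values of an $n\times N$ standard Gaussian matrix are $(1\pm\sqrt\gamma+o(1))\sqrt N$ \cite{BS}.

We need three further properties. The first says that $\m U$ is approximately a summand of a Gaussian matrix.

\begin{lemma}\label{split}
There is a coupling of a standard Gaussian $n\times N$ matrix $\m G$, the matrix $\m U$, and a matrix $\m V$ independent of $\m U$, such that $\F{\m G-\m V-\sqrt{\theta_\gamma}\,\m U}=o(N)$.
\end{lemma}
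\begin{IEEEproof}See Appendix \ref{a:split}.\end{IEEEproof}

The second bounds the overlap of $\cB$ with a translate. What matters is that the exponent $4/3$ is smaller than $2$.

\begin{lemma}\label{overlap}
Fix $s\in(0,1]$. For all large $N$ and all $\Dl$ with $\|\Dl\|_*\ge sn\sqrt N$,
\begin{equation*}
\PP(\m U+\Dl\in\cB)\le\exp(-cs^{4/3}nN).
\end{equation*}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:overlap}.\end{IEEEproof}

The third sharpens the constant in (\ref{conc}) for linear functions.

\begin{lemma}\label{mgf}
If $\|\m B\|\le\omega\sqrt N$, then $\displaystyle\log\E e^{\ip{\m U}{\m B}}\le\frac{(1+C\omega)\F{\m B}^2}{2(1+n/N)}$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:mgf}.\end{IEEEproof}

\subsection{Rate Distortion Functions}

Below, $R_0(\m D)$ always denotes the expression in (\ref{R0}).

\begin{theorem}\label{th1}
If $\m D\preceq\theta_\gamma\Sxz$, then
\begin{equation}\label{RC}
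R_C(\m D)=R_0(\m D)+n\beta_\gamma+o(n).
\end{equation}
If $\m D=t\Sxz$ with a fixed $t>\theta_\gamma$, then $\liminf\frac1n(R_C(\m D)-R_0(\m D))>\beta_\gamma$.
\end{theorem}

\begin{theorem}\label{th2}
Let $\m D\preceq\theta_\gamma\Sxz$, and let $L=\frac1n(R_{WZ}(\m D)-R_C(\m D))$. Then
\begin{align}
L&\ge c\,\min\{\kappa,\kappa^2/\tau^2\}-o(1),\label{low1}\\
L&\ge\frac{\kappa}{2(1+\gamma)}-C\tau^{1/2}\kappa^{3/4}-o(1),\label{low2}\\
L&\le\frac1{2n}\log\left|\m I+\frac{\m J}{1+\gamma}\right|+o(1)\le\frac{\kappa}{2(1+\gamma)}+o(1).\label{up}
\end{align}
The minimum in (\ref{low1}) is read as zero if $\m J=\m0$. In particular, $L\to0$ if and only if $\kappa\to0$.
\end{theorem}

\begin{IEEEproof}
The lower and upper bounds of both theorems are derived in Sections \ref{lower} and \ref{upper}. The case $t>\theta_\gamma$ is treated in Appendix \ref{a:sharp}. The last assertion follows from (\ref{low1}), (\ref{up}) and $\kappa\le\tau\le1$.
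\end{IEEEproof}

The relative gap between (\ref{low2}) and (\ref{up}) is $O((\tau^2/\kappa)^{1/4})$. Multiplying $\m D$ by $t$ multiplies $\tau^2/\kappa$ by $t$. If $\kappa$ stays away from zero as $N$ grows, the bounds therefore identify the leading term of the loss when $\m D$ is subsequently scaled down. No commutativity of the matrices is needed.

\subsection{Lower Bounds}\label{lower}

It suffices to argue along subsequences on which $\kappa$ and $\tau$ converge. In this subsection and its proofs, these letters denote the limits, and $\kappa'=\kappa/(1+\gamma)$. A sequence of codes has \emph{excess} $\ell\in\mathbb R$ if
\begin{equation*}
\log M\le\frac N2\log|\Sxz|+(\beta_\gamma+\ell+o(1))nN .
\end{equation*}
We will also use a partly resampled copy of the side information. For fixed $r\in(0,1]$ put $\rho=1-r$ and
\begin{equation}\label{resample}
\m G'=\rho\m G+\sqrt{1-\rho^2}\,\m G'',\qquad \m Z'=\m H\m X+\m G',
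\end{equation}
where $\m G''$ is a new standard Gaussian matrix. The next lemma says that the error of a code avoids every set that is sufficiently unlikely for $\m U$.

\begin{lemma}\label{transfer}
Consider conditional codes with excess $\ell$, a constant $b$, and a measurable family of sets $\cS\subseteq\cB$, each with $\PP(\m U\in\cS)\le e^{-bnN}$.
\begin{enumerate}
\item[(a)] If $\cS=\cS(m,\m Z)$ and $b>\ell$, then $\PP(\m E\in\cS)\to0$.
\item[(b)] If $\cS=\cS(m,\m Z,\m Z')$ and $b>\ell+r\kappa/2$, then $\PP(\m E\in\cS)\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:transfer}.\end{IEEEproof}

Taking $\cS=\cB$ and $b=0$ shows that codes with negative excess succeed with vanishing probability. This proves the lower bound in (\ref{RC}), for every $\m D$.

Now take optimal Wyner-Ziv codes. Once (\ref{RC}) is established, they have excess $\ell$ along any subsequence on which $L\to\ell$. Bounds (\ref{low1}) and (\ref{low2}) are immediate unless $\kappa>0$ and $0\le\ell\le\kappa$, so we assume this. A statement holds \emph{on success} if the probability that $\m E\in\cB$ and the statement fails tends to zero.

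The argument rests on two opposing estimates. A small excess forces the error to be correlated with the noise in the side information. But for a Wyner-Ziv code, such a correlation itself costs rate.

\begin{lemma}\label{must}
For every $\delta>0$, on success,
\begin{align}
-\frac{\ip{\m H\m E}{\m G}}{nN}&\ge\kappa'-C\sqrt{\kappa\ell}-\delta,\label{must1}\\
-\frac{\ip{\m H\m E}{\m G}}{nN}&\ge\frac{\kappa'}2-\ell-C\kappa\sqrt\tau-\delta.\label{must2}
\end{align}
\end{lemma}

\begin{lemma}\label{cannot}
Let $a>0$, and suppose that $-\ip{\m H\m E}{\m G}\ge anN$ on success. Then for every $r\in(0,1]$,
\begin{equation*}
\ell+\frac{r\kappa}2\ge c\left(a\sqrt{r/\tau}\right)^{4/3}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}Both lemmas are proved in Appendix \ref{a:corr}.\end{IEEEproof}

To obtain (\ref{low1}), note that $\kappa'\ge\kappa/2$. So there is $c_1>0$ such that either $\ell\ge c_1\kappa$, or (\ref{must1}) allows $a=\kappa/4$ in Lemma \ref{cannot}. In the second case, for some $c_2>0$,
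\begin{equation*}
\ell\ge r\kappa\left[c_2\Big(\frac{\kappa}{r\tau^2}\Big)^{1/3}-\frac12\right].
\end{equation*}
The choice $r=\min\{1,c_2^3\kappa/\tau^2\}$ gives $\ell\ge r\kappa/2$. This proves (\ref{low1}).

To obtain (\ref{low2}), let $a_0=\kappa'/2-\ell-C\kappa\sqrt\tau$, with $C$ from (\ref{must2}). If $a_0>0$, apply Lemma \ref{cannot} with $a=a_0/2$ and $r=1$. Since $\ell\le\kappa$, we get $a_0\le C\tau^{1/2}\kappa^{3/4}$. This also holds if $a_0\le0$, and (\ref{low2}) follows because $\kappa\le\kappa^{3/4}$.

\subsection{Upper Bounds}\label{upper}

Lemma \ref{split} supplies a backward test channel with uniform error. It yields a codebook for any source that has a large enough Gaussian component.

\begin{lemma}\label{cover}
Let $\m X=\m S+\theta_\gamma^{-1/2}\m G$, where $\m G$ is standard Gaussian and $\m S$ is any independent random matrix. Suppose that $\F{\m K^{-1/2}\m X}^2\le(1+o(1))nN$ for a deterministic $\m K\succeq\m I$. Then there are finite sets $\cC$ such that $\m X\in\cC+\cB$ w.h.p.\ and
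\begin{equation*}
\log\#\cC\le\frac N2\log|\m K|+(\beta_\gamma+o(1))nN .
\end{equation*}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:cover}.\end{IEEEproof}

With $\m D=\m I$, our hypothesis reads $\Sx\succeq\Sxz\succeq\theta_\gamma^{-1}\m I$. Applying the lemma to $\m X-\E[\m X|\m Z]$ with $\m K=\Sxz$ proves the upper bound in (\ref{RC}).

For (\ref{up}), apply the lemma to $\m X$ with $\m K=\Sx$. The encoder chooses $\Xh\in\cC$ with $\m E\in\cB$ whenever possible. Put $\Lm=\m I+\m J/(1+\gamma)$. This quantizer has excess zero for the problem without side information. Lemma \ref{transfer}(a) for that problem, together with (\ref{conc}), gives
\begin{equation*}
\F{\Lm^{-1/2}\m H\m E}^2=\E\F{\Lm^{-1/2}\m H\m U}^2+o(nN)=\frac{N\tr(\Lm^{-1}\m J)}{1+\gamma}+o(nN).
\end{equation*}
We have $\m Z-\m H\Xh=\m G+\m H\m E$, and here $\m E$ is independent of $\m G$. Hence for fixed $\delta>0$, w.h.p.\ $\Xh$ belongs to the list
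\begin{equation*}
\mathcal L(\m Z)=\{\m Y\in\cC:\F{\Lm^{-1/2}(\m Z-\m H\m Y)}^2\le(1+\delta)nN\}.
\end{equation*}
The values of $\m Z$ that list a given codeword have volume at most $|2\pi e(1+\delta)\Lm|^{N/2}$. Call $\m Z$ typical if its density is at most $|2\pi e(\m I+\m H\Sx\m H)|^{-N/2}e^{\delta nN}$, which holds w.h.p. Since $|\m I+\m H\Sx\m H|=|\Sx|/|\Sxz|$, for large $N$
\begin{equation*}
\log\E\big[\#\mathcal L(\m Z);\ \m Z\text{ typical}\big]\le\frac N2\log|\Sxz|+\frac N2\log|\Lm|+(\beta_\gamma+2\delta)nN .
\end{equation*}
Assign the codewords to $M$ bins at random, with $\log M$ exceeding the right side by $\delta nN$, and send the bin of $\Xh$. W.h.p.\ no other listed codeword shares this bin. Fixing a good assignment and letting $\delta\to0$ proves (\ref{up}).

\section{Applications and Special Cases}\label{apps}

\subsection{Proportional Covariances}

Suppose that $\Sxz=(1-\varrho^2)\Sx$ and $\m D=t\Sxz$, with fixed $\varrho\in(0,1)$ and $t\le\theta_\gamma$. Then $\kappa=\tau=t\varrho^2$, and
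\begin{equation*}
\frac1nR_{WZ}(\m D)=\frac12\log\frac1t+\beta_\gamma+\frac{t\varrho^2}{2(1+\gamma)}+O\big((t\varrho^2)^{5/4}\big)+o(1).
\end{equation*}
The first term is the classical rate. The second is the price of enforcing (\ref{con}), and the third is the leading term of the Wyner-Ziv loss. By (\ref{low1}), the loss is at least $ct\varrho^2-o(1)$ in the whole range $t\le\theta_\gamma$, so it is positive for every nonzero correlation. For square blocks $\beta_1=\log2-\frac14$, or about $0.64$ bit, whereas shrinking a Gaussian error costs one bit.

\subsection{Remote Sources}

Suppose, as in \cite{Zahedi}, that the encoder observes a vector $\m y$ that is jointly Gaussian with $(\m x,\m z)$. Assume that $\m y\in\mathbb R^n$ and $\Sxz\succ\Sxyz$. We impose (\ref{con}) after averaging over the part of the source that neither terminal observes. That is, we require
\begin{equation*}
\frac1N\E\big[(\m X-\Xh)(\m X-\Xh)^T\,\big|\,\m Y,\m Z\big]\preceq\m D
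\end{equation*}
with probability at least $1-\varepsilon$. Write $\E[\m x|\m y,\m z]=\m A\m y+\m B\m z$. The left side equals $\Sxyz$ plus the sample covariance of $\m A\m Y+\m B\m Z-\Xh$. The vector $\m A\m y$ has conditional covariance $\Sxz-\Sxyz$ given $\m z$, so $\m A$ is invertible.

The problem is therefore the direct one, with source $\m A\m y$ and target $\m D-\Sxyz$. Formula (\ref{RC}) and Theorem \ref{th2} apply, with $\m J$ computed for this source and target, whenever
\begin{equation*}
\m0\prec\m D-\Sxyz\preceq\theta_\gamma(\Sxz-\Sxyz).
\end{equation*}
In this range $R_0$ becomes the remote rate-distortion function of \cite{Zahedi}.

\subsection{Arbitrary Blocks of Bounded Energy}

We now remove the side information and the statistical model, and allow no failures. At small distortions, the rate for the worst block equals the Gaussian rate.

\begin{theorem}\label{th3}
Let $t_0\Sg\preceq\m D\preceq\frac14\theta_\gamma\Sg$, with $\Sg\succ\m0$ and a fixed $t_0>0$. Let $M^*$ be the least size of a codebook in which every $\m X$ with $\tr(\m X^T\Sg^{-1}\m X)\le nN$ has a reconstruction satisfying (\ref{con}). Then
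\begin{equation*}
\frac1N\log M^*=\frac12\log\frac{|\Sg|}{|\m D|}+n\beta_\gamma+o(n).
\end{equation*}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:worst}.\end{IEEEproof}

Let $e_k$ be the least radius at which $2^{k-1}$ spectral-norm balls cover the unit Frobenius ball of $\mathbb R^{n\times n}$. For $k\ge n^2$, it was shown in \cite{HPV} that $e_k$ is within constant factors of $2^{-k/n^2}n^{-1/2}$. Take $n=N$, $\Sg=\m I$ and $\m D=t\m I$ in Theorem \ref{th3}. For $t\le1-\sqrt3/2$, the radius $\sqrt{t/n}$ requires $\exp[n^2(\log(2/\sqrt t)-\frac14+o(1))]$ balls. At the endpoint this is about $2.09$ bits per entry. Inverting the relation gives
\begin{equation*}
e_k=(1+o(1))\,2e^{-1/4}\,2^{-k/n^2}n^{-1/2}\qquad\text{if }k/n^2\to b\in[2.1,\infty).
\end{equation*}

\section{Conclusions and Discussion}\label{concl}

We studied covariance constraints that must hold within a block whose length is comparable to the dimension. For $\m D\preceq\theta_\gamma\Sxz$, the classical rate acquires two corrections. One depends only on the aspect ratio. The other is a Wyner-Ziv loss, which vanishes exactly when $\kappa\to0$. Quantizing with a uniform error and binning attains its leading term at high resolution.

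We have not determined the exact loss at a fixed distortion, nor the rates beyond the threshold $\theta_\gamma$. The threshold is sharp for targets proportional to $\Sxz$, but other targets may satisfy (\ref{RC}) under a weaker condition. We do not claim that the factor $1/4$ in Theorem \ref{th3} is optimal.

\appendices

\section{Proof of Lemma \ref{split}}\label{a:split}

We first state the results from free probability that we use. For a compactly supported law $\mu$ on $[0,\infty)$, put $\Phi(\zeta)=\int\frac{\zeta x}{1-\zeta x}\,d\mu(x)$. Its rectangular transform $\mathsf C$ is defined near zero by
\begin{equation}\label{Cdef}
\mathsf C\big(\zeta(1+\Phi(\zeta))(1+\gamma\Phi(\zeta))\big)=\Phi(\zeta),
\end{equation}
and it determines $\mu$. For $n\times N$ matrices $\m Y$, let $\mathsf C_{\m Y}$ refer to the limiting eigenvalue law of $\m Y\m Y^T/N$. Suppose that two independent matrices have such limits, and that one of them is invariant in law under left and right orthogonal multiplication. Then their sum has a limit in probability, and the transforms add \cite{BG09} (see \cite{BG11} for the real case).

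If $\mu$ has nonzero mean, put $\mathsf S(v)=(1+v)\Phi^{-1}(v)/v$. Then (\ref{Cdef}) reads
\begin{equation}\label{CS}
\mathsf C^{-1}(v)=v(1+\gamma v)\mathsf S(v).
\end{equation}
The following facts are standard \cite{NS,CS}. The inverse of $v\mathsf S(v)$ is the series $\mathsf K(w)=\sum_{j\ge1}k_jw^j$ of free cumulants. For independent positive semidefinite $\m A,\m B$, one of them invariant under orthogonal conjugation, the limiting law of $\m A^{1/2}\m B\m A^{1/2}$ has transform $\mathsf S_{\m A}\mathsf S_{\m B}$. An $n\times n$ Wishart matrix with $(\alpha+o(1))N$ degrees of freedom, divided by $N$, has $\mathsf S(v)=1/(\alpha+\gamma v)$. In particular $\mathsf C_{\m G}(w)=w$.

The matrix $\m U\m U^T/N$ has a limiting law \cite{Wachter}. By (\ref{rep}) and multiplicativity, its $\mathsf S$-transform is $(1+\gamma+\gamma v)/(1+\gamma v)$. So by (\ref{CS}), $u=\mathsf C_{\sqrt t\,\m U}(w)$ is the solution near zero of
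\begin{equation}\label{CU}
u(1+\gamma+\gamma u)=tw .
\end{equation}

Write $\theta=\theta_\gamma$. Let $\m W$ be Wishart with $N+2n$ degrees of freedom and let $\m G_3$ be standard Gaussian of size $n\times N$, with $\m W,\m G_3,\m U$ independent. Define
\begin{equation*}
\m A=N\m W^{-1},\qquad \m T=(\m I-\theta\m A)_+,\qquad \m V=\m T^{1/2}\m G_3,
\end{equation*}
where $(\cdot)_+$ replaces negative eigenvalues by zero. The lower edge of the limiting spectrum of $\m W/N$ is exactly $\theta$. So the truncation does not affect the limiting law of $\m T$, and
\begin{equation*}
\mathsf K_{\m T}(w)=w+\mathsf K_{\m A}(-\theta w).
\end{equation*}
The function $\Phi$ of $\m W/N$ satisfies $\Phi=\zeta(1+\Phi)(1+2\gamma+\gamma\Phi)$, and the corresponding function of $\m A$ is $-1-\Phi(1/\zeta)$. Substitution gives $\mathsf S_{\m A}(v)=1+\gamma-\gamma v$. Hence $u=-\mathsf K_{\m A}(-\theta w)$ solves (\ref{CU}) with $t=\theta$.

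Multiplicativity and (\ref{CS}) also give $\mathsf C_{\m V}=\mathsf K_{\m T}$, a relation due to Benaych-Georges \cite{BG10}. We conclude that $\mathsf C_{\m V}(w)+\mathsf C_{\sqrt\theta\,\m U}(w)=w$. Thus $\m V+\sqrt\theta\,\m U$ and $\m G$ have the same limiting singular value law.

Both matrices have norm at most $4\sqrt N$ w.h.p. Their vectors of ordered singular values are therefore at distance $o(N)$. Both are invariant under left and right orthogonal multiplication, so we may realize them with the same Haar distributed singular vectors. Finally we generate $(\m V,\m U)$ from its conditional law given the sum. This is the required coupling.

\section{Proof of Lemma \ref{overlap}}\label{a:overlap}

The function $g(\Dl)=\PP(\m U+\Dl\in\cB)$ is log-concave by the Brunn-Minkowski inequality. It is even, and it is invariant under left and right orthogonal multiplication. Diagonalize $\Dl$, average over permutations of the diagonal, and then shrink towards zero. None of these steps decreases $g$. Hence it suffices to treat $\Dl=s\sqrt N\,\m\Pi$, where $\m\Pi=[\m I_n\ \m0]$.

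Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\m U/\sqrt N$. Put $p=p_0s^{2/3}$ and $k=\lfloor pN\rfloor$, where $p_0\le\gamma/100$ will be chosen depending only on $\gamma$. We first show that
\begin{equation}\label{edge}
\PP(1-\sigma_k>C_1p^2)\le Ce^{-ck^2},
\end{equation}
with $C_1$ independent of $p$. By (\ref{rep}) and the min-max principle,
\begin{equation}\label{minmax}
1-\sigma_k^2=\min_{\dim\mathcal V=k}\ \max_{\m 0\ne\m v\in\mathcal V}\frac{\|\m G_2^T\m v\|^2}{\|\m G_1^T\m v\|^2+\|\m G_2^T\m v\|^2}.
\end{equation}
Szarek \cite{Szarek} proved that for $j\le d/2$, the $j$th smallest singular value of a $d\times d$ standard Gaussian matrix is at most $Cj/\sqrt d$, except with probability $Ce^{-cj^2}$. Append a Gaussian row to $\m G_2$, take $j=2k+1$, and restrict to vectors whose last coordinate is zero. Outside an event of probability $Ce^{-ck^2}$, we obtain a $2k$-dimensional subspace of $\mathbb R^n$, independent of $\m G_1$, on which $\|\m G_2^T\m v\|\le Ck\|\m v\|/\sqrt n$.

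On this subspace $\m G_1^T$ acts as an $N\times2k$ standard Gaussian matrix. With probability at least $1/2$, all its singular values exceed $\frac34\sqrt N$. A matrix with fewer than $k$ singular values above $\frac12\sqrt N$ is at distance at least $\frac14\sqrt{kN}$ from that event. By Gaussian concentration, this has probability at most $e^{-kN/32}$. Otherwise there is a $k$-dimensional subspace on which the ratio in (\ref{minmax}) is at most $Ck^2/(nN)$. This proves (\ref{edge}).

The first $k$ left and right singular vectors of $\m U$ can be taken to be Haar frames $\m P$ and $\m Q$, independent of each other and of the $\sigma_i$. Then $\m O=\m P^T\m\Pi\m Q$ is distributed as a $k\times k$ corner of a Haar matrix in $SO(N)$. If $\m U+\Dl\in\cB$, then
\begin{equation*}
\|\mathrm{diag}(\sigma_1,\dots,\sigma_k)+s\m O\|\le1,\qquad\text{so}\qquad
\frac{\m O+\m O^T}2\preceq\frac{1-\sigma_k}s\,\m I .
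\end{equation*}
Let $f$ be the Frobenius norm of the positive part of $(\m O+\m O^T)/2$. If also $1-\sigma_k\le C_1p^2$, then for small enough $p_0$,
\begin{equation*}
f\le\sqrt k\,\frac{C_1p^2}s=C_1p_0^{3/2}\sqrt{kp}\le\frac k{6\sqrt N}.
\end{equation*}
On the other hand, $\m O$ and $-\m O$ have the same law, so
\begin{equation*}
\E f^2=\tfrac12\E\F{(\m O+\m O^T)/2}^2=\frac{k(k+1)}{4N}.
\end{equation*}
The function $f$ is $1$-Lipschitz on $SO(N)$, so its variance is at most $C/N$. Thus $\E f\ge k/(3\sqrt N)$ for large $N$, and concentration gives $\PP(f\le k/(6\sqrt N))\le e^{-ck^2}$. Together with (\ref{edge}) and $k^2\ge cs^{4/3}nN$, this proves the lemma.

\section{Proof of Lemma \ref{mgf}}\label{a:mgf}

Put $\Psi(\lambda)=\log\E e^{\lambda\ip{\m U}{\m B}}$ for $\lambda\in[0,1]$, and let $\E_\lambda$ refer to the correspondingly tilted law. Consider the vector field $\m F(\m U)=\m B-\m U\m B^T\m U/N$. Its divergence is $-(1+n/N)\ip{\m U}{\m B}$.

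At almost every boundary point of $\cB$ the normal is $\m p\m q^T$, where $\m p,\m q$ are unit vectors with $\m U\m q=\sqrt N\m p$ and $\m U^T\m p=\sqrt N\m q$. There $\m p^T\m F\m q=0$. The divergence theorem, applied to $e^{\lambda\ip{\m U}{\m B}}\m F$, therefore gives
\begin{equation}\label{stein}
(1+n/N)\Psi'(\lambda)=\lambda\big(\F{\m B}^2-\E_\lambda f\big),\qquad f(\m U)=\frac1N\tr\big[(\m U\m B^T)^2\big].
\end{equation}
Since $|f|\le\F{\m B}^2$ on $\cB$ and $\Psi\ge0$, the tilted law has relative entropy $\lambda\Psi'-\Psi\le2\F{\m B}^2$ with respect to the uniform law.

The gradient of $f$ is $2\m B\m U^T\m B/N$, so $f$ is $2\omega\F{\m B}$-Lipschitz on $\cB$. By (\ref{conc}) and the variational formula for relative entropy, $|\E_\lambda f-\E f|\le C\omega\F{\m B}^2$. Finally, $\E f=\F{\m B}^2/(N+n+1)\ge0$. Inserting these bounds in (\ref{stein}) and integrating over $\lambda$ proves the lemma.

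\section{Proof of Lemma \ref{transfer}}\label{a:transfer}

Fix $\delta>0$. W.h.p.\ the conditional density of the source satisfies
\begin{equation}\label{typ}
p(\m X|\m Z)\le|2\pi e\Sxz|^{-N/2}e^{\delta nN}.
\end{equation}
Given $\m Z$, the event $\m E\in\cS$ confines $\m X$ to the union over $m$ of the sets $\psi(m,\m Z)+\cS(m,\m Z)$. This union has volume at most $Me^{-bnN}\vol\cB$. By (\ref{vol}), the event $\m E\in\cS$ and (\ref{typ}) hold together with probability at most $e^{(\ell-b+\delta+o(1))nN}$. A small $\delta$ proves (a).

For (b), the entries of $\m Z'$ given $(\m X,\m Z)$ are independent Gaussians with variance $1-\rho^2$ and mean $\rho\m Z+r\m H\m X$. Let $q(\cdot|m,\m Z)$ be the same density with $\m X$ replaced by $\psi(m,\m Z)$. Then
\begin{equation*}
\log\frac{p(\m Z'|\m X,\m Z)}{q(\m Z'|m,\m Z)}=\frac{r\F{\m H\m E}^2}{2(1+\rho)}+\frac{r\ip{\m H\m E}{\m G''}}{\sqrt{1-\rho^2}} .
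\end{equation*}
If $\m E\in\cB$, then $\F{\m H\m E}^2\le N\tr\m J$. Also $\m G''$ is independent of $\m E$. So on success the right side is at most $(r\kappa/2+\delta)nN$. On this event we may replace $p$ by $q$, at the cost of a factor $e^{(r\kappa/2+\delta)nN}$. For each $m$, integrate first over $\m X$ using (\ref{typ}), and then over $\m Z'$ and $\m Z$. Summing over $m$ gives
\begin{equation*}
\PP(\m E\in\cS)\le o(1)+e^{(\ell+r\kappa/2-b+2\delta+o(1))nN},
\end{equation*}
which proves (b).

\section{Proofs of Lemmas \ref{must} and \ref{cannot}}\label{a:corr}

\emph{Lemma \ref{must}.} Put $\m B=\m H(\m Z-\m H\Xh)=\m H\m G+\m J\m E$. The first expression shows that $\m B$ is a function of $(m,\m Z)$. The second gives
\begin{equation}\label{id}
-\ip{\m H\m E}{\m G}=\F{\m H\m E}^2-\ip{\m E}{\m B},
\end{equation}
and it shows that on success
\begin{equation}\label{Bbd}
\|\m B\|\le4\sqrt{\tau N},\qquad \F{\m B}^2\le\big(\kappa(1+\sqrt\tau)^2+o(1)\big)nN .
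\end{equation}

Fix $b>\ell$. The function $\F{\m H\m U}$ is $\|\m H\|$-Lipschitz and has second moment $(\kappa'+o(1))nN$. By (\ref{conc}), it is below $(\sqrt{\kappa'}-C\sqrt{\tau b})\sqrt{nN}$ with probability at most $e^{-bnN}$. So by Lemma \ref{transfer}(a), on success,
\begin{equation}\label{HE}
\F{\m H\m E}^2\ge(\kappa'-C\sqrt{\tau\kappa b})\,nN .
\end{equation}
For fixed $\m B$, the function $\ip{\m U}{\m B}$ has mean zero and is $\F{\m B}$-Lipschitz. The same reasoning and (\ref{Bbd}) give $\ip{\m E}{\m B}\le C\sqrt{\kappa b}\,nN$ on success. Substituting in (\ref{id}) and taking $b$ close to $\ell$ proves (\ref{must1}).

For fixed $\m B$, Markov's inequality shows that $\ip{\m U}{\m B}$ exceeds $\log\E e^{\ip{\m U}{\m B}}+bnN$ with probability at most $e^{-bnN}$. Lemma \ref{transfer}(a), Lemma \ref{mgf} and (\ref{Bbd}) then give, on success,
\begin{equation*}
\ip{\m E}{\m B}\le\Big(b+\frac{\kappa'}2+C\kappa\sqrt\tau\Big)nN .
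\end{equation*}
Combine this with (\ref{id}) and (\ref{HE}), take $b$ close to $\ell$, and use $\ell\le\kappa$. This proves (\ref{must2}).

\emph{Lemma \ref{cannot}.} Run the decoder a second time, with the same message and the side information $\m Z'$ of (\ref{resample}). Let $\m E'=\m X-\psi(m,\m Z')$. The message depends only on $\m X$, so exchanging $(\m E,\m G)$ with $(\m E',\m G')$ preserves the joint law. This is where the restriction on the encoder enters.

The matrices $\m G$ and $\m G'$ can be written as $\sqrt\rho\,\m G_0$ plus independent Gaussian terms of equal variance. Given $(\m X,\m G_0)$, the two runs are then independent and identically distributed. By Jensen's inequality, both succeed with probability at least $(1-\varepsilon)^2$.

We have $\m G'-\m G=-r\m G+\sqrt{1-\rho^2}\,\m G''$, with $\m G''$ independent of $\m E$. Hence $\ip{\m H\m E}{\m G'-\m G}\ge\frac34ranN$ on success of the first run. By symmetry, $\ip{\m H\m E'}{\m G-\m G'}\ge\frac34ranN$ on success of the second. Put $\Dl=\m E'-\m E$. With probability at least $(1-\varepsilon)^2-o(1)$, both runs succeed and
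\begin{equation*}
\ip{\Dl}{\m H(\m G-\m G')}\ge\tfrac32ranN,\qquad \|\m H(\m G-\m G')\|\le\tfrac92\sqrt{r\tau N}.
\end{equation*}
The second bound holds because the entries of $\m G-\m G'$ have variance $2r$. By the duality of the nuclear and spectral norms, $\|\Dl\|_*\ge sn\sqrt N$ with $s=\frac13a\sqrt{r/\tau}$. The Cauchy-Schwarz inequality gives $a\le\sqrt\kappa$, so $s\le1$.

Now $\Dl=\psi(m,\m Z)-\psi(m,\m Z')$ is a function of $(m,\m Z,\m Z')$. Define $\cS=\cB\cap(\cB-\Dl)$ if $\|\Dl\|_*\ge sn\sqrt N$, and $\cS=\emptyset$ otherwise. We have shown that $\PP(\m E\in\cS)$ does not tend to zero. By Lemma \ref{overlap}, each of these sets has uniform probability at most $\exp(-cs^{4/3}nN)$. Lemma \ref{transfer}(b) therefore forces $cs^{4/3}\le\ell+r\kappa/2$.

\section{Proof of Lemma \ref{cover}}\label{a:cover}

Use the coupling of Lemma \ref{split}, independently of $\m S$. Then $\m X=\m X'+\Dl$, where $\F{\Dl}=o(N)$, $\m X'=\m V'+\m U$, and $\m V'=\m S+\theta_\gamma^{-1/2}\m V$ is independent of $\m U$. The density of $\m X'$ is
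\begin{equation*}
p(\m A)=\PP(\m A-\m V'\in\cB)/\vol\cB .
\end{equation*}
Let $q$ be the density of $\m K^{1/2}\m G$. We have $\PP(p(\m X')\le e^{-N}q(\m X'))\le e^{-N}$. Since $\m K\succeq\m I$, we also have $-\log q(\m X')\le\frac N2\log|2\pi e\m K|+o(nN)$.

Fix $\delta>0$. By (\ref{vol}), w.h.p.\ $\m X'$ takes a value that an independent copy of $\m V'+\cB$ covers with probability at least $|\m K|^{-N/2}e^{-(\beta_\gamma+\delta)nN}$. Therefore $\lceil|\m K|^{N/2}e^{(\beta_\gamma+2\delta)nN}\rceil$ independent copies cover $\m X'$ w.h.p. Fix a good realization of these codewords.

It remains to describe $\Dl$. We use the standard proof of the dual Sudakov inequality \cite[Sec.~3.3]{LT}. In the ball $\F{\m A}\le\eta\sqrt{nN}$, take a maximal family $\m A_i$ with pairwise spectral distances above $\delta\sqrt N$. The sets $\m A_i+\delta\cB$ cover this ball. The sets $(6/\delta)\m A_i+3\cB$ are disjoint. By symmetry of $\cB$, each has standard Gaussian measure at least
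\begin{equation*}
e^{-18\eta^2nN/\delta^2}\,\PP(\m G\in3\cB)\ge\tfrac12e^{-18\eta^2nN/\delta^2}.
\end{equation*}
For small fixed $\eta$, the family thus has at most $e^{\delta nN}$ members.

Adding the $\m A_i$ to the codewords gives a set $\cC$ with $\m X\in\cC+(1+\delta)\cB$ w.h.p. The matrix $(1+\delta)\m X$ satisfies the hypotheses with $(1+\delta)^2\m K$. Applying the construction to it and rescaling removes the factor $1+\delta$, and adds at most $\delta nN$ to $\log\#\cC$. Letting $\delta\to0$ slowly completes the proof.

\section{Sharpness of the Threshold in Theorem \ref{th1}}\label{a:sharp}

Let $\m D=\m I$ and $\Sxz=t^{-1}\m I$. Suppose that optimal conditional codes have excess zero along a subsequence. We show that $t\le\theta_\gamma$. Subtract $\E[\m X|\m Z]$ from both $\m X$ and $\Xh$, so that $\sqrt t\,\m X$ is standard Gaussian.

Let $f(\m A)$ be the distance between the ordered singular values of $\sqrt t\,\m A$ and the expected ordered singular values of a standard Gaussian matrix. The function $f$ is $\sqrt t$-Lipschitz, and $f(\m X)=o(N)$. Put $\bar f(\m Y)=\E f(\m Y+\m U)$. By (\ref{conc}) and Lemma \ref{transfer}(a), for each $\delta>0$ we have $|f(\m X)-\bar f(\Xh)|\le\delta N$ on success.

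Success has probability at least $1-\varepsilon$. So there are deterministic matrices $\m Y$ with $\|\m Y\|=O(\sqrt N)$ and $\bar f(\m Y)=o(N)$. Along a further subsequence, the eigenvalue law of $t\m Y\m Y^T/N$ tends to a compactly supported law $\mu$. Since $\sqrt t(\m Y+\m U)$ has the Gaussian limiting law,
\begin{equation}\label{sum}
\mathsf C_\mu(w)+\mathsf C_{\sqrt t\,\m U}(w)=w .
\end{equation}
Comparing linear terms shows that $\mu$ has mean $1-t/(1+\gamma)$. Hence $t\le1+\gamma$.

For $\zeta\le0$, put $v=\Phi_\mu(\zeta)\in(-1,0]$, $w=\zeta(1+v)(1+\gamma v)$ and $u=w-v$. Near zero, (\ref{Cdef}), (\ref{CU}) and (\ref{sum}) give
\begin{equation}\label{quad}
\gamma u^2+(1+\gamma-t)u-tv=0 .
\end{equation}
By analyticity this holds for all $\zeta\le0$. Since $v$ is bounded, so are $u$ and $w$. The definition of $w$ then forces $v\to-1$ as $\zeta\to-\infty$.

The root $u$ of (\ref{quad}) is real, so in the limit $(1+\gamma-t)^2\ge4\gamma t$. As $t\le1+\gamma$, this says that $(\sqrt t+\sqrt\gamma)^2\le1+2\gamma$, that is, $t\le\theta_\gamma$.

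\section{Proof of Theorem \ref{th3}}\label{a:worst}

Normalize $\m D=\m I$, so that $4\theta_\gamma^{-1}\m I\preceq\Sg\preceq t_0^{-1}\m I$. Let $\mathcal E$ be the ellipsoid to be covered, and put $h=\frac N2\log|\Sg|+\beta_\gamma nN$. By (\ref{vol}), $M^*\ge\vol\mathcal E/\vol\cB=e^{h-o(nN)}$.

For the upper bound we first prove the following claim. For every sequence of random matrices $\m X\in\mathcal E$, some translate of $\cB$ contains $\m X$ with probability at least $e^{-h-o(nN)}$. We use a Gaussian first stage, as in \cite{Lapidoth}, whose residual has a Gaussian component whatever the law of $\m X$. With an independent standard Gaussian $\m G$, write $\m X=\m Y+\m R$, where
\begin{equation*}
\m Y=\tfrac12(\m X-\Sg^{1/2}\m G),\qquad \m R=\tfrac12(\m X+\Sg^{1/2}\m G).
\end{equation*}
Both $\F{\Sg^{-1/2}\m Y}^2$ and $\F{\Sg^{-1/2}\m R}^2$ are at most $(\frac12+o(1))nN$. Since $\Sg/4\succeq\theta_\gamma^{-1}\m I$, Lemma \ref{cover} applies to $\m R$ with $\m K=\Sg/2$. It gives a set $\cC$ of size at most $2^{-nN/2}e^{h+o(nN)}$ such that $\m X-\m Y\in\cC+\cB$ w.h.p.

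Let $q$ be the density of $(\Sg/2)^{1/2}\m G$. Then
\begin{equation*}
\log\frac{p(\m Y|\m X)}{q(\m Y)}=\frac{nN}2\log2-\frac12\F{\m G}^2+\F{\Sg^{-1/2}\m Y}^2\le\frac{nN}2\log2+o(nN).
\end{equation*}
So if $\m Y'$ has density $q$ and is independent of $\m X$, a change of measure gives
\begin{equation*}
\PP(\m X-\m Y'\in\cC+\cB)\ge2^{-nN/2}e^{-o(nN)}.
\end{equation*}
Fixing a good value of $\m Y'$ and the best element of $\cC$ proves the claim. Since the sequence of laws was arbitrary, the term $o(nN)$ can be taken uniform over all laws on $\mathcal E$.

We finish with the greedy covering argument \cite{Lovasz}. Take a net of $\mathcal E$ with Frobenius radius one and $\exp(O(N^2\log N))$ points. Apply the claim repeatedly to the uniform law on the net points not yet covered. Each step covers a fraction at least $e^{-h-o(nN)}$ of them, so $e^{h+o(nN)}$ steps cover the net. The same number of translates of $(1+N^{-1/2})\cB$ cover $\mathcal E$. Applying this to $(1+N^{-1/2})\mathcal E$ and rescaling proves the theorem.

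\end{document}
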